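# The Value of Reconfiguring a Chain of Classifiers When the Stream Does Not Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chains of classifiers are usually reconfigured in order to follow changes in their input stream. We ask how much reconfiguration can gain when the stream statistics are constant and known. We consider Poisson arrivals with independent contents, exponential first-in first-out servers, an exponential delay penalty, and load shedding at the entrance. The controller cannot see the contents of objects still in the chain. For $n$ classifiers, drawing a random configuration for each object can beat the best fixed configuration by a factor of order $n$, and by no more. Choosing each object's configuration on arrival, with full knowledge of the queues, can beat the best random mixture by a factor of order $\log n$, and by no more. A periodic schedule already attains this order. If objects are dropped only at the two ends of the chain, both factors are bounded by an absolute constant, whatever the length, service rates, and delay sensitivity. Rules that also reconfigure objects in flight gain at most an additional term given by an explicit measure $V$ of service jitter. This term is necessary for $V\le 2^k$, where $k$ is the number of stages that may drop objects.

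## 1. Introduction

Many stream mining applications pass their data through a sequence of classifiers, each of which forwards some objects and drops the rest. The operating point of a classifier determines both its accuracy and the load it places on its successors. Foo and van der Schaar [1] model such a chain as a series of $M/M/1$ queues and measure its utility by the classification gain multiplied by a delay penalty $e^{-\varphi D}$. For a static stream, their objective is the best fixed configuration. For a changing stream, they introduce rules that reconfigure the chain according to its observed state.

Even on a static stream, however, a rule can react to congestion, alternate between configurations, or abandon objects that are already late. It is therefore natural to ask how far the best fixed configuration is from the best rule, and which of these abilities accounts for the difference.

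We answer this question up to absolute constants, apart from one parameter range for the most general rules. The model, given in Section 3, is the queueing model of [1] with load shedding allowed at the entrance. Let the chain have $n$ stages with service rates $\mu_i$, let $k$ of them be able to drop objects, and suppose that

$$\sum_{i=1}^n\frac{\varphi^2}{\mu_i(\mu_i+\varphi)}\le V .$$

When $\varphi\ll\mu_i$, the sum is approximately $\varphi^2$ times the variance of the total service time. The worst-case gains are as follows.

*(i) Randomization.* Drawing an independent configuration for each object gains a factor of order $k$ over the best fixed configuration.

*(ii) Timing.* Choosing each object's configuration on arrival, using the entire history of the queues, gains a factor of order

$$L=\min\{k,\ \log(2+n\min\{V,1\})\} \tag{1}$$

over the best random mixture. This order is attained by a periodic rule that never looks at the queues. The gain over the best fixed configuration remains of order $k$.

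*(iii) Reconfiguration in flight.* If the operating points applied to an object may also change after it has entered, the gains are at most of order $L+V$ over mixtures and $k+V$ over fixed configurations. Both orders are attained when $V\le 2^k$.

*(iv) Admission control.* For $k=1$, a fixed configuration is within an absolute constant of every rule that acts on arrival, for all $n$, $\mu_i$, and $\varphi$.

Section 2 reviews related work, and Section 3 gives the model and the main result. Section 4 converts an arbitrary rule into a static one. Section 5 sharpens the conversion for rules that act on arrival. Section 6 constructs the worst-case chains, and Section 7 concludes. Two estimates on last-passage times are proved in the appendix.

## 2. Review of Related Work

### 2.1. Configuration of Classifier Chains

Resource-constrained selection of operating points is studied in [2], and delay-sensitive selection in [1, 3]. These works do not bound the gain of a rule over the best fixed configuration. Guo, Jasin, and Lin [4] compare congestion-aware routing with fixed cascades in a different model, where jobs can be routed among classifiers.

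Lemma 1 of [1] treats the steady state of a mixed rule as linear in the mixing probabilities, which would make randomization useless. Linearity holds if the rule is drawn once and kept. It need not hold if the rule is redrawn, since a power of an average of matrices differs from the average of their powers. We do not use that lemma.

### 2.2. Static versus Dynamic Control of Queues

The closest guarantees that we know concern pricing. Besbes, Elmachtoub, and Sun [5] and Elmachtoub and Shi [6] prove constant-factor guarantees for static prices in loss systems, and [7] treats vehicle sharing networks. Bergquist and Elmachtoub [8] consider one $M/M/C$ station with a linear congestion cost. They show that a fixed price with an occupancy cutoff earns at least half of the optimum. Suk and Wang [9] show that static pricing of a tandem line becomes optimal as the first buffer grows.

Our bounds are nonasymptotic and cover arbitrarily many queues in series, a nonlinear end-to-end delay penalty, and control at intermediate stages. Our static rules use no queue information at all.

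We borrow from [5, 8] the idea of building a static policy from averages of the dynamic one. Here each decision must be weighted by the delay penalty that its object would incur, and the main task is to bound the resulting loads. For this we use the last-passage representation of queues in series, as in Glynn and Whitt [10].

## 3. Background on Chains, Rules, and Utilities

### 3.1. The Chain

Stream data objects (SDOs) $c=1,2,\dots$ arrive at the times $t_c$ of a Poisson process of rate $\lambda_0$, and the system starts empty. An SDO may be shed on arrival without inspection. Otherwise it meets a gate $v_0$ with zero processing time, followed by stages $v_1,\dots,v_n$. Stage $v_i$ is a work-conserving first-in first-out server with an unlimited buffer. Its service times $S_{c,i}$ are exponential with rate $\mu_i$.

Each SDO has a *content* $\omega_c$, comprising its ground truth, its scores, and any coins used by the classifiers. Contents are identically distributed. Contents, service times, and the arrival process are mutually independent.

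At operating point $x_i$, after processing, $v_i$ forwards the SDO if $\delta_i(x_i,\omega_c)=1$ and drops it if $\delta_i(x_i,\omega_c)=0$. A *configuration* is a vector $x=(x_0,\dots,x_n)$. An SDO that is forwarded by the whole chain with delay $D$ earns $g(x,\omega_c)e^{-\varphi D}$, where $g$ is bounded. All maps are measurable. Put

$$r_i(x)=E\prod_{j<i}\delta_j(x_j,\omega),\qquad F(x)=E\Big[g(x,\omega)\prod_{j\le n}\delta_j(x_j,\omega)\Big].$$

Thus $r_i(x)$ is the probability of reaching $v_i$. With $g=1$ on positive SDOs and $g=-\theta\le0$ on negative ones, $F$ is the goodput minus $\theta$ times the wrongly forwarded fraction, as in [1]. The decisions of different classifiers may be arbitrarily dependent.

A stage among $v_1,\dots,v_n$ is a *filter* if $\delta_i\not\equiv1$, and $v_n$ always counts as a filter. Other stages represent operations such as feature extraction. Cutting the chain after each of its $k$ filters gives $k$ *segments*. The function $r_i$ is the same for all stages in a segment.

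### 3.2. Four Classes of Rules

The *history* consists of past arrival and completion times, past forwarding decisions, the controller's own choices and random bits, and the contents of SDOs that have left.

**Definition 1.**

- A *fixed rule* sheds SDOs independently with a constant probability and gives all others the same configuration.
- A *mixed rule* draws, independently for each SDO and from one distribution, either a configuration or the decision to shed.
- An *entry rule* makes this choice when the SDO arrives, as any function of the history. The SDO keeps its configuration throughout the chain.
- An *in-flight rule* decides on shedding and on $x_0$ at arrival, and chooses $x_i$ when the SDO completes service at $v_i$. Each choice may depend on the history.

Fixed and mixed rules are required to keep the queues stable. Each class contains the preceding one, and any scheme that resets thresholds over time from the history is an in-flight rule.

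The utility of a rule is $\limsup_{T\to\infty}U_T$, where $TU_T$ is the expected total earned by the SDOs arriving before time $T$. The suprema over the four classes are

$$0\le Q_{\rm fix}\le Q_{\rm mix}\le Q_{\rm ent}\le Q_{\rm fl}.$$

### 3.3. The Utility of a Mixed Rule

Choose the time unit so that $\varphi=1$, and set

$$a_i=\frac1{\mu_i},\qquad b_i=\frac{a_i}{1+a_i},\qquad w_i=a_i-b_i=a_ib_i,$$

$$W_i=\sum_{j\le i}w_j,\qquad \kappa_i=\prod_{j\le i}\frac1{1+a_j},\qquad \kappa=\kappa_n .$$

We call $W_n$ the *jitter*; it is the sum bounded by $V$ in the introduction. The number $\kappa$ is the expected delay penalty of an SDO that never waits. Weighting the law of $S_{c,i}$ by $e^{-S_{c,i}}$ and normalizing gives an exponential law of mean $b_i$.

A mixed rule is a measure $\nu$ on configurations, of mass at most $\lambda_0$, which gives the rate at which they are assigned. Its loads are $\lambda_i=\int r_i\,d\nu<\mu_i$.

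We use the following classical fact [11]. In an open Jackson network of single-server first-in first-out queues in equilibrium, the sojourn times along an overtake-free path are independent exponentials of rates $\mu_i-\lambda_i$. The chain is such a path, so we obtain the delay formula of [1]:

$$Q(\nu)=\int F\,d\nu\ \prod_i\frac{\mu_i-\lambda_i}{\mu_i-\lambda_i+1}
=\kappa\int F\,d\nu\ \prod_i\Big(1+\frac{\lambda_iw_i}{1-\lambda_ia_i}\Big)^{-1}. \tag{2}$$

If $\int F\,d\nu\ge0$, it follows that

$$Q(\nu)\le\frac{\kappa\int F\,d\nu}{1+\sum_i\lambda_iw_i}, \tag{3}$$

$$Q(\nu)\ge\frac{\kappa}{e}\int F\,d\nu\quad\text{whenever }\ \max_i\lambda_ia_i\le\tfrac12\ \text{ and }\ \sum_i\lambda_iw_i\le\tfrac12 . \tag{4}$$

### 3.4. The Main Result

**Definition 2.** For classes $A$ and $B$, let $\Gamma_{A/B}(n,k,V)$ be the supremum of $Q_A/Q_B$ over systems with at most $n$ stages, at most $k$ filters, jitter at most $V$, and $Q_{\rm fix}>0$.

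Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\asymp$ denotes equality up to absolute constant factors.

**Proposition 1 (main result).** *Let $1\le k\le n$ and $V>0$, and let $L$ be given by (1). Then*

$$\Gamma_{\rm mix/fix}\asymp\Gamma_{\rm ent/fix}\asymp k,\qquad \Gamma_{\rm ent/mix}\asymp L, \tag{5}$$

$$\Gamma_{\rm fl/fix}\le C(k+V),\qquad \Gamma_{\rm fl/mix}\le C(L+V). \tag{6}$$

*If $V\le2^k$, both bounds in (6) are attained up to absolute constants.*

**Corollary 1.** *If $v_1,\dots,v_{n-1}$ never drop an SDO, then $Q_{\rm ent}\le CQ_{\rm fix}$, for every length, all service rates, and every delay sensitivity.*

This is the case $k=1$. Since the gate's operating point may be a posted price, it includes dynamic pricing of an exponential tandem line with bounded prices and payments discounted by $e^{-\varphi D}$.

## 4. A Framework for Comparing Rules with Static Configurations

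### 4.1. The Static Measure of a Rule

Fix an in-flight rule. Since $g$ is bounded, it suffices to consider integer horizons $T$.

For an SDO $c$ that is not shed, rerun the system with the same randomness, but force every classifier to forward $c$. Let $x^c$ and $D^c$ be its configuration and delay in this *forced run*. Define

$$\nu_T(B)=\frac1{\kappa T}\sum_cE\big[e^{-D^c};\ t_c<T,\ c\text{ not shed},\ x^c\in B\big],$$

$$\Lambda_i=\int r_i\,d\nu_T,\qquad K_T=\sum_i\Lambda_iw_i .$$

**Lemma 1.** *The measure $\nu_T$ has mass at most $\lambda_0$, and*

$$U_T=\kappa\int F\,d\nu_T,\qquad
\Lambda_i=\frac1{\kappa T}\sum_cE\big[e^{-D^c};\ t_c<T,\ c\text{ reaches }v_i\big], \tag{7}$$

*where reaching $v_i$ refers to the true run.*

*Proof.* The mass bound follows from $D^c\ge\sum_iS_{c,i}$.

The true and forced runs agree until $c$ is dropped. Hence an SDO that is not shed reaches $v_i$ exactly when $\delta_j(x^c_j,\omega_c)=1$ for all $j<i$. If it passes the whole chain, its delay is $D^c$. The arrival time, the shedding decision, $x^c$, and $D^c$ are jointly independent of $\omega_c$. Averaging over $\omega_c$ gives both identities. □

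### 4.2. Bounds on the Loads

A *path* in a rectangular array moves one row down or one column to the right at each step. Its weight is the sum of its entries. Consider independent exponential entries with mean $a_j$ in column $j$. Let $G(h,i)$ be the largest weight of a path from $(1,1)$ to $(h,i)$, and put

$$\beta_{h,i}=\kappa_i^{-1}Ee^{-G(h,i)},\qquad z_i=\min\{1,W_i\}.$$

**Lemma 2.** *For all $h\ge1$ and $j\le i$,*

$$\beta_{h,i}\le(1+a_j)^{-(h-1)},\qquad \beta_{h,i}\le\exp\Big(-\tfrac1{10}\sqrt{(h-1)z_i}\Big).$$

The proof is given in the appendix.

For an integer $t$, let $H^c_{t,h,i}$ be the event that, among the SDOs arriving in $[t,t+1)$, $c$ is the $h$th to reach $v_i$.

**Lemma 3.** *Every in-flight rule satisfies*

$$\kappa^{-1}\sum_cE\big[e^{-D^c};H^c_{t,h,i}\big]\le e\,\beta_{h,i}. \tag{8}$$

*Consequently,*

$$\Lambda_i\le e\min\{1/b_i,\ 201/z_i\}. \tag{9}$$

*Proof.* Let $D_{c,i}$ be the time from the arrival of $c$ to its completion at $v_i$ in the true run. On $H^c_{t,h,i}$ we have $D^c\ge D_{c,i}+\sum_{j>i}S_{c,j}$. Neither this event nor $D_{c,i}$ depends on the $S_{c,j}$ with $j>i$. The left side of (8) is therefore at most

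$$\kappa_i^{-1}\sum_cE\big[e^{-D_{c,i}};H^c_{t,h,i}\big].$$

No decision depends on a service time before that service begins. The true run thus has the same law if the $h$th service performed by $v_j$ on SDOs from $[t,t+1)$ is read from entry $(h,j)$ of an independent exponential array $S'$.

Let $d_{h,j}$ be the completion time of this service, with $d_{0,j}=d_{h,0}=t$. The $h$th SDO served at $v_j$ was at least the $h$th served at $v_{j-1}$. Whenever the service takes place,

$$d_{h,j}\ge\max\{d_{h-1,j},d_{h,j-1}\}+S'_{h,j}.$$

By induction, $d_{h,i}\ge t+G(h,i)$. Hence $D_{c,i}\ge G(h,i)-1$ on $H^c_{t,h,i}$. These events are disjoint for different $c$, which proves (8).

Summing over $t$ and $h$ in (7) gives $\Lambda_i\le e\sum_h\beta_{h,i}$. Now apply Lemma 2 together with

$$\sum_{h\ge1}(1+a_i)^{-(h-1)}=\frac1{b_i},\qquad
\sum_{h\ge1}e^{-\sqrt{(h-1)z_i}/10}\le1+\frac{200}{z_i}. \qquad\square$$

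**Lemma 4.** *Every in-flight rule satisfies*

$$\sum_{i:\,W_i\le1}\Lambda_iw_i\le CL,\qquad K_T\le C(L+V).$$

*Proof.* First consider the stages with $W_i\le1$. If $i^*$ is the last of them in a given segment, their contribution from that segment is at most $\Lambda_{i^*}W_{i^*}\le201e$. Their total contribution is thus at most $Ck$.

These stages also have $a_i<2$, so $a_i^2\le3w_i$. By (9) and the Cauchy–Schwarz inequality, those with $W_i\le1/n$ contribute at most

$$e\sum_{i:\,W_i\le1/n}a_i\le e\sqrt3 .$$

Each stage with $1/n<W_i\le1$ contributes at most $201e\,w_i/W_i$. The first of these ratios is at most $1$, and each later one is at most $\log(W_i/W_{i-1})$. Their total contribution is at most $C\log(2+n\min\{V,1\})$. This proves the first claim.

The stages with $W_i>1$ have $\Lambda_i\le201e$ and contribute at most $CV$. □

### 4.3. Conversion to Mixed and Fixed Rules

**Proposition 2.** *Every in-flight rule satisfies*

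$$U_T\le2e(e+K_T)\,Q_{\rm mix},\qquad U_T\le e(1+2ek+2K_T)\,Q_{\rm fix}.$$

*Proof.* We may assume $U_T>0$. By (9), $\Lambda_ia_i=\Lambda_ib_i+\Lambda_iw_i\le e+K_T$. The measure $\nu_T/(2(e+K_T))$ is therefore a mixed rule satisfying the conditions of (4). Together with (7), this gives the first bound.

For the second, let $I$ contain a slowest stage from each segment, and put

$$\psi(x)=\frac1{\lambda_0}+2\sum_{i\in I}r_i(x)b_i+2\sum_{i=1}^nr_i(x)w_i .$$

The fixed rule that assigns $x$ at rate $1/\psi(x)\le\lambda_0$ satisfies the conditions on the loads in (4). Hence

$$\kappa F(x)\le e\,\psi(x)\,Q_{\rm fix},$$

an inequality that is trivial when $F(x)<0$. Integrate it against $\nu_T$. Lemma 1 and (9) give $\int\psi\,d\nu_T\le1+2ek+2K_T$. □

Lemma 4 and Proposition 2 prove (6).

## 5. A Jitter-Free Bound for Entry Rules

An entry rule cannot remove an SDO that turns out to be slow. An SDO that travels to stage $i$ needs service $\sum_{j\le i}a_j$ on average. The utility, however, comes mainly from SDOs whose service times have means $b_j$. Such a fast SDO needs a gap of about $W_i$ behind an ordinary one. The next proof turns this observation into a bound.

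**Proposition 3.** *Every entry rule satisfies $\limsup_TK_T\le CL$.*

*Proof.* Let $\mathcal G_c$ be generated by the arrival process, the controller's random bits, the contents and service times of all SDOs before $c$, and $\omega_c$. Let $\rho_c$ be the last stage that $c$ reaches, with $\rho_c=0$ if it reaches none. Let $B_{c,i}$ be the latest completion time at $v_i$ of an earlier SDO, or $-\infty$ if there is none.

Under an entry rule, later SDOs cannot affect earlier ones. So $\rho_c$ and all $B_{c,i}$ are $\mathcal G_c$-measurable, while the $S_{c,j}$ are independent of $\mathcal G_c$. The queueing recursion gives

$$D^c=\sum_jS_{c,j}+\Big(\max_i\Big\{B_{c,i}-t_c-\sum_{j<i}S_{c,j}\Big\}\Big)^+. \tag{10}$$

*Step 1: a common probe.* Independently of the system, draw independent exponentials $\xi,\tilde S_1,\dots,\tilde S_n$ with means $1,b_1,\dots,b_n$. The same draw is used for every $c$. Define

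$$\mathcal E_c=\Big\{B_{c,i}\le t_c+\xi+\sum_{j<i}\tilde S_j\ \text{ for all }i\Big\}.$$

Equation (10) and the change of measure from Section 3.3 give $E[e^{-D^c}\mid\mathcal G_c]=\kappa\Pr\{\mathcal E_c\mid\mathcal G_c\}$ whenever $c$ is not shed. By (7),

$$K_T=\frac1TE\sum_{c:\,t_c<T}\mathbf 1_{\mathcal E_c}W_{\rho_c}. \tag{11}$$

Put

$$u=\xi+\max_{0\le i\le n}\Big\{\sum_{j\le i}(\tilde S_j-b_j)-\frac{W_i}2\Big\}.$$

Since $b_j<1$ and $b_j^2\le w_j$,

$$Ee^{(\tilde S_j-b_j)/2}=\frac{e^{-b_j/2}}{1-b_j/2}\le e^{b_j^2/4}\le e^{w_j/4}.$$

By the maximal inequality for nonnegative supermartingales, the maximum in the definition of $u$ exceeds $y\ge0$ with probability at most $e^{-y/2}$. Splitting $y$ as $y/3+2y/3$ gives

$$\Pr\{u>y\}\le2e^{-y/3}. \tag{12}$$

*Step 2: long SDOs.* Call $c$ *long* if $t_c<T$, $\mathcal E_c$ holds, and $W_{\rho_c}\ge4u$. Let $c<c'$ be consecutive long SDOs, and write $\rho=\rho_c$. Since $\mathcal E_{c'}$ holds,

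$$t_c+\sum_{j\le\rho}S_{c,j}\le B_{c',\rho}\le t_{c'}+u+\sum_{j\le\rho}b_j+\frac{W_\rho}2 .$$

Hence the variable

$$R_c=\sum_{j\le\rho_c}(S_{c,j}-b_j)-\tfrac34W_{\rho_c}$$

is at most $t_{c'}-t_c$. Summing, and treating the last long SDO separately, gives

$$\sum_{c\text{ long}}R_c\le T+\max_{c:\,t_c<T}\sum_jS_{c,j}.$$

The maximum has expectation at most $\big(\lambda_0T\,E(\sum_jS_{1,j})^2\big)^{1/2}=o(T)$. Whether $c$ is long is determined by $\mathcal G_c$ and the probe, and given these, $R_c$ has mean $W_{\rho_c}/4$. Long SDOs therefore contribute at most $4+o(1)$ to (11).

*Step 3: the remaining SDOs.* Expand $W_{\rho_c}=\sum_{i\le\rho_c}w_i$ in (11). By Lemma 4, stages with $W_i\le1$ contribute at most $CL$.

Suppose that $W_i>1$. An SDO that is not long can contribute to stage $i$ only if $u>W_i/4$. The event $H^c_{t,h,i}$ belongs to $\mathcal G_c$, so (8), Lemma 2, and (12) give

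$$\sum_c\Pr\{H^c_{t,h,i},\ \mathcal E_c,\ u>W_i/4\}
\le\min\big\{e^{1-\sqrt{h-1}/10},\ 2e^{-W_i/12}\big\}
\le Ce^{-\sqrt{h-1}/20}e^{-W_i/24}.$$

Sum over $h$ and average over $t$. These stages contribute at most

$$C\sum_iw_ie^{-W_i/24}\le C\int_0^\infty e^{-y/24}\,dy,$$

which is an absolute constant. Since $L\ge\log2$, the proposition follows. □

Propositions 2 and 3, with $L\le k$, prove the upper bounds in (5).

## 6. Chains That Attain the Bounds

### 6.1. A Family of Classifiers

In all constructions the gate forwards everything. An SDO is positive with probability $\pi$. Its gain is $1$ if it is positive and $-\theta\le0$ otherwise.

A classifier of *strength* $d$ flags a positive SDO with probability $d$ and never flags a negative one. At operating point $f\in[0,1]$, it forwards every flagged SDO and forwards each other SDO with probability $f$. Flags and coins are independent given the class. Its detection curve is $P^D=d+(1-d)P^F$.

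Number the filters by $s$, write $r_s$ for the probability of reaching filter $s$, and put $p_s=d_s+(1-d_s)f_s$. Suppose that the last filter has strength $1$. Let $P_s$ be the probability that a positive SDO passes the whole chain and is first flagged at filter $s$. Since $r_s\ge\prod_{j<s}f_j$,

$$P_s\le d_sr_s\prod_{j>s}p_j,\qquad F(x)\le\pi\sum_sP_s\le\pi\sum_sd_sr_s(x). \tag{13}$$

Let $x^{(s)}$ be the configuration with $f_s=0$ and all other operating points equal to $1$. It drops every negative SDO at filter $s$, and $F(x^{(s)})=\pi d_s$.

### 6.2. The Gain from Randomization

**Proposition 4.** *For every $k$, there are chains of $k$ stages with arbitrarily small jitter and $Q_{\rm mix}\ge kQ_{\rm fix}/13$.*

*Proof.* Take $d_s=5^{s-k}$, $a_s=\varepsilon d_s$, and $\pi=5^{-k}$, with $\varepsilon\le1/100$ and $\lambda_0\ge1/a_1$. The jitter tends to zero with $\varepsilon$.

Consider a fixed rule that admits SDOs at rate $\lambda$. Put $M=\max_sd_sr_s$ and $P=\prod_sp_s=\sum_sP_s$. Stability gives $\lambda M<1/\varepsilon$. We bound $P$ in three parts.

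- For $s<k$ with $p_s\ge1/2$, we have $P_s\le d_sP/p_s\le2d_sP$. These terms sum to at most $P/2$.
- By (13), the terms with $s<k$ and $p_s<1/2$, taken from last to first, are at most $M,M/2,M/4,\dots$.
- The last term satisfies $P_k\le M$.

Thus $P\le6M$, and $Q_{\rm fix}\le6\pi/\varepsilon$.

Now assign each $x^{(s)}$ at rate $1/(2a_s)$. Negative SDOs reach $v_i$ at rate at most $5/(8a_i)$. Positive ones reach it at rate at most $5\pi/(8a_1)\le1/(8a_i)$. Hence $\mu_i-\lambda_i\ge1/(4a_i)$, and (2) gives

$$Q_{\rm mix}\ge\frac{\pi k}{2\varepsilon}\prod_i(1+4a_i)^{-1}\ge\frac{\pi k}{2\varepsilon}e^{-5\varepsilon}.$$

The ratio is at least $ke^{-5\varepsilon}/12\ge k/13$. □

### 6.3. The Gain from Timing

The next chain consists of blocks that operate on different time scales. Under Poisson traffic, the waiting times in the blocks add up. If the traffic is released in bursts, with the SDOs that travel farthest placed first, the extra delays are instead controlled by a geometric series.

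For an array with $N$ rows and $M$ columns of independent unit-mean exponentials, let $Y(N,M)$ be the maximum, over all paths with arbitrary endpoints, of the weight minus the number of steps to the right.

**Lemma 5.** *If $N\le2M$, then $\big\|(Y(N,M)-5\sqrt{NM})^+\big\|_2\le9\sqrt M$.*

The proof is given in the appendix.

**Proposition 5.** *Let $j_0\ge0$ and $m\ge1$ be integers. There is a chain with $m$ filters, at most $4^{j_0+m}$ stages, and jitter at most $4^{-j_0}$, on which a periodic entry rule that ignores the queues has utility at least $mQ_{\rm mix}/C$.*

*Proof.* Put $J=j_0+m-1$ and $\varepsilon=1/128$. The chain consists of blocks $J,J-1,\dots,j_0$, in this order. Block $j$ has $4^j$ stages, each of mean service time $\varepsilon4^{-j}$. Its last stage is its only filter and has strength $d_j=4^{j_0-j}$. We index filters by their blocks. The length bound is immediate, and

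$$W_n\le\sum_ia_i^2\le\tfrac43\varepsilon^24^{-j_0}.$$

*Step 1: mixed rules.* Let $\lambda^{(j)}$ be the load at the filter of block $j$. Since $w_i\ge a_i^2/2$,

$$\sum_i\lambda_iw_i\ge\frac{\varepsilon^2}{2}\,4^{-j_0}\sum_jd_j\lambda^{(j)} .$$

By (3) and (13), for every $\lambda_0$ and $\pi$,

$$Q_{\rm mix}\le2\pi\kappa\,4^{j_0}/\varepsilon^2. \tag{14}$$

*Step 2: the schedule.* Each period $[t,t+1)$ has $4^{j_0}$ slots of type $j_0$, then $4^{j_0+1}$ slots of type $j_0+1$, and so on up to type $J$. Arrivals fill the slots in order, and any excess is shed. A slot of type $j$ uses configuration $x^{(j)}$.

Take $\lambda_0$ large enough that all slots of a period are filled with probability at least $1/2$. The values of $F$ over the slots are nonnegative and sum to $\pi m4^{j_0}$.

Attach a content and service times to every slot, filled or not, independently of the arrivals. Form an array whose rows are the slots in order and whose columns are the stages. An entry is the service time if an SDO in that slot would reach that stage, and is zero otherwise.

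Put $\tau_i=a_1+\dots+a_i$. Let $X_t$ be the maximum, over paths within the rows of period $t$, of the weight minus $\tau_{i'}-\tau_i$, where $i$ and $i'$ are the first and last columns of the path. The $X_t$ are nonnegative, independent, and identically distributed.

*Step 3: $\|X_t\|_2\le1/2$ for small $\pi$.* Let $X^-$ be the value of $X_t$ when all contents are made negative. A row of type $j$ is then nonzero only in blocks $l\ge j$.

Consider a path whose last nonzero entry lies in a row of type $j$. Up to that entry, the path stays within the blocks $l\ge j$ and within the first $N_j=4^{j_0}+\dots+4^j\le2\cdot4^j$ rows. The rest of the path adds no weight.

Split the path by blocks, restore the service times in the zero entries, and apply Lemma 5 to the first $N_j$ rows of each block $l\ge j$. This gives nonnegative variables $R_{j,l}$ with $\|R_{j,l}\|_2\le9\cdot2^l$ such that

$$X^-\le\max_j\sum_{l\ge j}\varepsilon4^{-l}\big(5\sqrt2\,2^{j+l}+R_{j,l}\big)
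\le15\varepsilon+\varepsilon\sum_{j\le l}4^{-l}R_{j,l}.$$

Therefore

$$\|X^-\|_2\le15\varepsilon+9\varepsilon\sum_{l\ge0}(l+1)2^{-l}=51\varepsilon<\tfrac12 .$$

The difference $X_t-X^-$ is at most the total service time in the positive rows of the period. Its $L^2$ norm tends to zero with $\pi$. Fix $\pi>0$ so that $\|X_t\|_2\le1/2$.

*Step 4: the delay.* Put

$$Z_t=X_t+\max_{0\le t'\le t}\sum_{q=t'}^{t-1}(X_q-1).$$

Kingman's inequality [12] states that a random walk started at zero, with increments of mean $-\gamma<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2\gamma)$. Hence $EZ_t\le1/2+1/4$.

Let $c$ fill a slot in period $t$. Tracing the queueing recursion backward bounds any finite $B_{c,i}$ by an arrival time in some period $t'\le t$ plus the weight of a path from column $1$ to column $i$. Splitting that path by periods gives

$$B_{c,i}\le t'+1+\tau_i+\sum_{q=t'}^tX_q\le t+1+\tau_i+Z_t .$$

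Since $t_c\ge t$, equation (10) yields

$$D^c\le1+Z_t+\tau_n+\varepsilon+\max_i\Big|\sum_{l\ge i}(S_{c,l}-a_l)\Big| .$$

For a given slot, the right side is independent of the arrivals. By Doob's inequality, its last term has mean at most $2(\sum_ia_i^2)^{1/2}\le3\varepsilon$. So the conditional mean of $D^c$ given the arrivals is at most $\tau_n+2$.

Also $\kappa\le\exp(-\tau_n+\frac12\sum_ia_i^2)\le e^{1-\tau_n}$. By Jensen's inequality, the conditional mean of $e^{-D^c}$ is at least $e^{-3}\kappa$. By Lemma 1, the schedule has utility at least $\pi\kappa m4^{j_0}/(2e^3)$. Comparison with (14) gives a ratio of at least $\varepsilon^2m/(4e^3)$. □

The proof is unchanged if the other stages are classifiers of strength $0$. The logarithmic gain therefore also occurs when every stage is a configurable classifier, as in [1].

### 6.4. The Gain from Reconfiguration in Flight

The last construction abandons slow SDOs by a sequential likelihood ratio test, in the manner of Wald [13].

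**Proposition 6.** *For every $m\ge1$, there is a chain with $m+1$ stages, jitter at most $9\cdot2^m$, and $Q_{\rm fl}\ge2^mQ_{\rm mix}/90$.*

*Proof.* Let $\pi=\lambda_0=1$, let all classifiers have strength $0$, and take $a_1=\dots=a_m=15$ and $a_{m+1}=2^m$. The jitter is at most $15m+2^m\le9\cdot2^m$. Stability of the last stage gives $Q_{\rm mix}\le\kappa2^{-m}$.

Admit an SDO only when the system is empty. After stage $j\le m$, forward it exactly when

$$M_j=\kappa_j^{-1}e^{-(S_{c,1}+\dots+S_{c,j})}\ge\tfrac12 .$$

The last stage always forwards. The sequence $M_j$ is a martingale of mean $1$, so

$$E[M_m;\text{dropped}]=\sum_jE[M_j;\text{dropped at }v_j]\le\tfrac12 .$$

Each admitted SDO thus earns at least $\kappa/2$ on average.

Since $E\sqrt{M_j}=(8/17)^j$, the SDO passes stage $j$ with probability at most $\sqrt2\,2^{-j}$. The mean time between admissions is at most $1+30\sqrt2+\sqrt2<45$. The renewal reward theorem gives $Q_{\rm fl}\ge\kappa/90$. □

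### 6.5. Completion of the Proof of Proposition 1

The upper bounds were proved in Sections 4 and 5. Proposition 4 gives $\Gamma_{\rm ent/fix}\ge\Gamma_{\rm mix/fix}\ge k/13$.

Let $v=\min\{V,1\}$. If $nv<256$, then $L$ is bounded and $\Gamma_{\rm ent/mix}\ge1$ suffices. Otherwise apply Proposition 5 with

$$j_0=\lceil\log_4(1/v)\rceil,\qquad m=\min\{k,\ \lfloor\log_4n\rfloor-j_0\}.$$

This chain meets the constraints of Definition 2, and $m\ge\min\{k,\log_4(nv)-2\}\ge L/C$. This proves (5).

If $18\le V\le2^k$, apply Proposition 6 with $m=\lfloor\log_2(V/9)\rfloor$. Then $m+1\le k$, and $\Gamma_{\rm fl/fix}\ge\Gamma_{\rm fl/mix}\ge V/C$. Combining this with (5) and $Q_{\rm fl}\ge Q_{\rm ent}$ shows that (6) is tight. For $V<18$, tightness follows from (5) alone. □

## 7. Conclusions

For exponential chains with an exponential delay penalty, reconfiguration can improve the utility by an unbounded factor even when the stream never changes. We separated three causes. Randomization gains a factor of order $k$ by using several bottlenecks at once. Timing gains at most a logarithmic factor over randomization, and a periodic schedule attains that order. Reconfiguration in flight adds a term controlled by the service jitter.

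The results describe worst-case orders of growth, and the constants have not been optimized. The exact order for in-flight rules when $V>2^k$ remains open. So does the extension to general service distributions, where formula (2) is unavailable.

## Appendix

### A. Proof of Lemma 2

The path that follows row $1$ to column $j$, descends to row $h$, and continues to column $i$ gives the first bound.

For the second, assume $h\ge2$, and put $N=h-1$ and $s=\sqrt{z_i/N}\le1$. We must show that $\beta_{h,i}\le e^{-Ns/10}$. If $a_j\ge s/2$ for some $j\le i$, the first bound gives $\beta_{h,i}\le(1+s/2)^{-N}\le e^{-Ns/3}$.

Otherwise $a_j<s/2$ for all $j\le i$, while $\sum_{j\le i}a_j^2\ge W_i\ge Ns^2$. Starting from column $1$, we can cut off $N$ consecutive groups of columns, each with

$$s^2/4\le\sigma^2:=\sum_{j\in\text{group}}a_j^2\le s^2/2 .$$

In group $p$, let $A$ and $A'$ be the sums of the entries in rows $p$ and $p+1$. There is a path that crosses each group in the heavier of its two rows and crosses the remaining columns in row $h$. Different groups are independent, so it suffices to prove

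$$Ee^{-\max\{A,A'\}}\le(1-s/10)\,Ee^{-A}. \tag{A.1}$$

Since $|e^{-A}-e^{-A'}|\ge|A-A'|e^{-(A+A')/2}$,

$$Ee^{-\max\{A,A'\}}\le Ee^{-A}-\tfrac12E\big[|A-A'|e^{-(A+A')/2}\big].$$

By a change of measure, the last expectation equals $E|\Delta|\prod_j(1+a_j/2)^{-2}$. Here $\Delta$ is the difference of two independent sums of exponentials with means $\hat a_j=a_j/(1+a_j/2)\ge4a_j/5$.

With $\hat\sigma^2=\sum_j\hat a_j^2$, we have $E\Delta^2=2\hat\sigma^2$ and $E\Delta^4\le24\hat\sigma^4$. Hölder's inequality gives

$$E|\Delta|\ge\frac{(E\Delta^2)^{3/2}}{(E\Delta^4)^{1/2}}\ge\frac{\hat\sigma}{\sqrt3}\ge\frac{2s}{5\sqrt3}.$$

Finally, $Ee^{-A}=\prod_j(1+a_j)^{-1}$ and

$$\prod_j\frac{1+a_j}{(1+a_j/2)^2}\ge1-\frac{\sigma^2}4\ge\frac78 .$$

Since $\frac12\cdot\frac78\cdot\frac2{5\sqrt3}>\frac1{10}$, inequality (A.1) follows. □

### B. Proof of Lemma 5

We use the standard comparison of last-passage times with a stationary system; see, for example, [14]. Let $G$ be the largest weight of a path between the two opposite corners of the array.

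A path from column $p$ to column $q$ extends to such a path by using row $1$ before column $p$, row $N$ after column $q$, and vertical pieces. Hence

$$Y(N,M)\le G-(M-1)+U+U'.$$

Here $U$ is the largest absolute centered prefix sum of row $1$, and $U'$ is the largest absolute centered suffix sum of row $N$. By Doob's inequality, each has $L^2$ norm at most $2\sqrt M$.

Now regard the rows as the service times of $N$ consecutive customers in an equilibrium series of $M$ unit-rate queues. Let the Poisson arrival rate be $\eta=\frac13\sqrt{N/M}<\frac12$. The last customer leaves at least $G$ time units after the first arrives. Thus $G\le A+B$, where $A$ is the time between these two arrivals and $B$ is the last customer's sojourn time.

The variable $A$ is a sum of $N-1$ independent exponentials of rate $\eta$. By [11], $B$ is a sum of $M$ independent exponentials of rate $1-\eta$. Therefore

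$$EA\le3\sqrt{NM},\qquad EB\le M+\tfrac23\sqrt{NM},$$

$$\|A-EA\|_2\le3\sqrt M,\qquad \|B-EB\|_2\le2\sqrt M .$$

It follows that

$$Y(N,M)\le5\sqrt{NM}+|A-EA|+|B-EB|+U+U',$$

and the triangle inequality completes the proof. □
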